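\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\CG}{C_{\mathrm{G}}}
\newcommand{\PiG}{\Pi_{\mathrm{G}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}

\title{The Cost of a Mass Point at Zero in Non-Coherent Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A peak-power limited, single-antenna, non-coherent channel is studied whose stationary and ergodic flat fading equals zero with probability $p$. Its capacity $C$ at high signal-to-noise ratio (SNR) is compared with the capacity $\CG$ under Gaussian fading of the same spectrum. If the zeros of the fading are asymptotically uncorrelated, then for every spectrum
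\[
C\geq(1-o(1))\min\{(1-p)\log\SNR,\ \CG-p\log\log\SNR\}.
\]
The first term is also an asymptotic upper bound on $C$. The second is attained at every growth rate of $\CG$ whose pre-log is below $1-p$. Without the assumption on the zeros, the limit inferior of $C/\CG$ is at least $1-p$, and this is sharp even for totally ergodic fading. Finally, if the Gaussian pre-log comes entirely from spectral gaps whose upper ends have irrational differences (for example, from a single gap), then it is the smallest pre-log with no assumption on the zeros.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how much worse than Gaussian fading a fading process can be when it is allowed to vanish. Koch and Lapidoth \cite{KL06} proved that a stationary and ergodic fading with no mass point at zero has a capacity pre-log at least as large as that of Gaussian fading of the same spectrum. We allow a mass point at zero, and we compare the capacities themselves, which is informative also when both pre-logs vanish. We first fix the model and recall what is known.

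\subsection{Channel Model}

The complex input $x_k$ produces the output
\begin{equation}
Y_k=H_kx_k+Z_k,\qquad k\in\Z.
\end{equation}
The noise $\{Z_k\}$ is independent and identically distributed (IID), circularly-symmetric Gaussian of unit variance. The fading $\{H_k\}$ is stationary and ergodic, with mean $d$, unit variance, and spectral distribution function $F$ on the circle $\T=\mathbb{R}/\Z$. Fading, noise, and input are independent, and the terminals know only the law of the fading. Let $\nu$ be the measure $\mathrm{d}F$ plus an atom of mass $|d|^2$ at the origin, so that
\[
\E[H_jH_k^*]=\int_\T e^{\ii2\pi(j-k)\lambda}\dd\nu(\lambda).
\]
We write
\[
p\triangleq\Pr[H_0=0],\qquad s\triangleq1-p>0 .
\]
The capacity is
\begin{equation}
\label{eq:cap}
C(\SNR)=\lim_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),
\end{equation}
where the inputs satisfy $|X_k|^2\leq\SNR$. Our lower bounds hold for the limit inferior in \eqref{eq:cap}, and our upper bounds for the limit superior. Logarithms are natural, $L\triangleq\log\SNR\geq1$, and $a\sim b$ means that $a/b\to1$ as $L\to\infty$.

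\subsection{The Pre-Log and Slower Growth}

Let $\CG$ denote \eqref{eq:cap} when $\{H_k-d\}$ is the circularly-symmetric Gaussian process of spectrum $F$. With $\mu$ denoting Lebesgue measure, put
\[
N_y\triangleq\{\lambda:F'(\lambda)\leq e^{-y}\},\qquad
N_\infty\triangleq\{\lambda:F'(\lambda)=0\},\qquad
J(L)\triangleq\int_0^L\mu(N_y)\dd y .
\]
The bounds of Lapidoth \cite{L05} give
\begin{equation}
\label{eq:gauss}
\CG\sim\log L+J(L).
\end{equation}
(This also follows from Lemmas~\ref{lem:lower} and~\ref{lem:upper} below.) In particular, $\CG/L$ tends to the Gaussian pre-log $\PiG=\mu(N_\infty)$. When $\PiG=0$, the growth can be double-logarithmic in the SNR \cite{LM03} or, for example, a fractional power of $L$ \cite{L05}.

For general fading, the proof in \cite{KL06} shows that the pre-log $\Pi\triangleq\varlimsup C/L$ is at least $\PiG-p$. The journal version \cite{KL10} adds the bound
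\begin{equation}
\label{eq:coherent}
C\leq(1-p)L+O(1)
\end{equation}
and an example, vanishing at every other time, for which $\Pi<\PiG$. To our knowledge, these are the best published comparisons for $p>0$. They give no lower bound when $\PiG\leq p$.

\subsection{The Main Results}

We say that the zeros of the fading are \emph{asymptotically uncorrelated} if
\begin{equation}
\label{eq:condition}
\lim_{k\to\infty}\Pr[H_0=0,\,H_k=0]=p^2 .
\end{equation}
This holds whenever $p=0$, and it holds for every mixing fading.

\begin{theorem}
\label{thm:main}
If the stationary and ergodic fading satisfies \eqref{eq:condition}, then, whatever its spectrum,
\begin{equation}
\label{eq:main}
C\geq(1-o(1))\min\{(1-p)\log\SNR,\ \CG-p\log\log\SNR\}.
\end{equation}
\end{theorem}

The cost of such zeros therefore depends on the regime. If $\PiG>0$, then $\Pi\geq\min\{1-p,\PiG\}$, so a loss occurs only when \eqref{eq:coherent} forces it. If $\CG$ grows like a fractional power of $L$, there is no asymptotic loss, however close $p$ is to one. If $\CG$ grows double-logarithmically, the coefficient of $\log\log\SNR$ drops by at most $p$.

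The next theorem shows that the second term in \eqref{eq:main} is sharp, and what happens without \eqref{eq:condition}. A process is \emph{totally ergodic} if it is ergodic under every positive power of the shift.

\begin{theorem}
\label{thm:sharp}
(a) Let $F_0$ be any spectrum whose Gaussian pre-log is below $1-p$. There is a mixing fading with mass $p$ at zero for which $\CG$ is asymptotically equivalent to the Gaussian capacity of $F_0$, and for which
\[
C\sim\CG-p\log\log\SNR .
\]
(b) Every stationary and ergodic fading satisfies $\varliminf C/\CG\geq1-p$.

\noindent(c) For every $p\in(0,1)$ there are a totally ergodic fading with mass $p$ at zero and $\PiG=0$, and a sequence of SNRs tending to infinity, along which $\CG/\log\log\SNR\to\infty$ and $C/\CG\to1-p$.
\end{theorem}

For band-limited fading more is true. Let $\Sigma$ be the closed support of $\nu$, and call the components of $\T\setminus\Sigma$ the \emph{gaps}. They are open arcs $(a,b)$, and we call $b$ the upper end.

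\begin{theorem}
\label{thm:gaps}
Let the fading be stationary and ergodic, and let its gaps have total length $\PiG>0$. Then $\varliminf C/\CG\geq1$ under either of the following conditions:
\begin{enumerate}
\item[(i)] almost surely, the fading does not vanish on an entire progression $a+q\Z$, $q\geq1$;
\item[(ii)] no two gaps have upper ends that differ by a rational number.
\end{enumerate}
\end{theorem}

Condition (ii) concerns only the spectrum. It holds for a single band, and for almost every choice of the edges of finitely many bands. For such spectra the hypothesis $p=0$ of \cite{KL06} can be dropped. In the example of \cite{KL10}, the two gaps are translates of each other by $1/2$.

Section~\ref{sec:lb} derives a lower bound on the capacity. Section~\ref{sec:asym} deduces from it Theorems~\ref{thm:main}, \ref{thm:sharp}(b), and~\ref{thm:gaps}. Section~\ref{sec:ub} gives an upper bound and constructs the examples.

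\section{A Capacity Lower Bound}
\label{sec:lb}

\subsection{Notation}

For $f\in\ell^2(\Z)$ let $\hat f(\lambda)=\sum_kf_ke^{-\ii2\pi k\lambda}$. For $R\subseteq\Z$ and measurable $N\subseteq\T$, let $D_R$ multiply $f$ by $\ind_R$, and let $P_N$ multiply $\hat f$ by $\ind_N$.

Let $T$ be the shift on the underlying probability space. A random set $R\subseteq\Z$ is \emph{stationary} if $R(T\omega)=R(\omega)-1$. Its density is $|R|\triangleq\Pr[0\in R]$; cardinalities are denoted by $\#$. The main examples are
\[
S\triangleq\{k:H_k\neq0\},\qquad S_\Gamma\triangleq\{k:|H_k|\geq\Gamma\},\quad\Gamma>0.
\]
We have $|S|=s$, and $s_\Gamma\triangleq|S_\Gamma|$ increases to $s$ as $\Gamma\downarrow0$.

The uniformly bounded random operators on $\ell^2(\Z)$ with $A_{j,k}(T\omega)=A_{j+1,k+1}(\omega)$ form a von Neumann algebra with the finite faithful normal trace $\tau(A)=\E[A_{0,0}]$. For $A\geq0$ and $u\geq0$, put
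\[
\rho(A,u)\triangleq\tau\big(\ind_{(u,\infty)}(A)\big).
\]
This counts the eigenvalues above $u$ per unit time. It obeys the same rules as for matrices \cite[Sec.~2]{FK86}:
\begin{align}
\rho(A,u)&\leq\rho(A',u)\quad\text{if }A\leq A',\label{eq:mono}\\
\rho(W^\dagger W,u)&=\rho(WW^\dagger,u),\label{eq:flip}\\
\rho(A+A',u+u')&\leq\rho(A,u)+\rho(A',u').\label{eq:weyl}
\end{align}
Our bound is expressed through
\[
r_\gamma(R,N)\triangleq\rho(D_RP_ND_R,\gamma)=\rho(P_ND_RP_N,\gamma).
\]
By \eqref{eq:mono}, $r_\gamma$ is nondecreasing in $R$ and in $N$. It is also lower semicontinuous. Indeed, if $|R_j\triangle R|\to0$ and $\mu(N_j\triangle N)\to0$, then $D_{R_j}P_{N_j}D_{R_j}\to D_RP_ND_R$ in the norm $\tau(A^\dagger A)^{1/2}$. All moments then converge, so the spectral distributions converge weakly, and $(\gamma,\infty)$ is open.

\subsection{The Bound}

We use the log-uniform inputs of \cite{LM03}, \cite{L05}. Instead of subtracting the information about the fading from the coherent mutual information, as in \cite{KL06}, we evaluate a decoding metric, as in mismatched decoding \cite{GLT00}. This leads to a random principal minor of a Toeplitz matrix. Related determinants appear in \cite{TCSV10} for coherent channels.

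\begin{lemma}
\label{lem:lower}
For every stationary fading and all fixed $\Gamma>0$ and $\alpha,\gamma\in(0,1)$,
\begin{equation}
\label{eq:LB}
C\geq s_\Gamma\log L+\max\bigg\{s_\Gamma J(\alpha L),\ \int_0^{\alpha L}r_\gamma(S_\Gamma,N_y)\dd y\bigg\}-O(1),
\end{equation}
where the $O(1)$ term is bounded uniformly in $L$.
\end{lemma}

\begin{IEEEproof}
Let the inputs be IID and circularly-symmetric, with $\log|X_k|^2$ uniform on $[\alpha L,L]$. For every $y\neq0$, the density of $y/X_k$ at $w\in\mathbb{C}$ is at most $1/(\pi(1-\alpha)L|w|^2)$.

Put $\cS=S_\Gamma\cap[1,n]$. Let $M$ be a deterministic positive definite $n\times n$ matrix, and let $M_\cS$ be its principal submatrix indexed by $\cS$. Define
\[
\Psi(x,y,\cS)=e^{-w^\dagger Mw}\prod_{k\in\cS}|w_k|^2,\qquad w_k=y_k/x_k .
\]
Fix $(y,\cS)$ and average over $x$ under the input law, integrating first over the coordinates in $\cS$. The factors $|w_k|^2$ cancel against the density bound. After completing the square, the remaining Gaussian integral is at most $\pi^{\#\cS}/\det M_\cS$. The average of $\Psi$ is therefore at most
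\[
G(\cS)\triangleq\big((1-\alpha)L\big)^{-\#\cS}\big/\det M_\cS .
\]
With $\mathbf{H}=(H_1,\ldots,H_n)^{\mathsf T}$, it follows that
\begin{align}
I(X_1^n;Y_1^n)
&\stackrel{\text{(a)}}{\geq}I(X_1^n;Y_1^n,\cS)-n\log2\nonumber\\
&\stackrel{\text{(b)}}{\geq}\E\log\frac{\Psi(X_1^n,Y_1^n,\cS)}{G(\cS)}-n\log2\nonumber\\
&\stackrel{\text{(c)}}{\geq}ns_\Gamma\log\big((1-\alpha)L\Gamma^2\big)+\E\log\det M_\cS
-\E[\mathbf{H}^\dagger M\mathbf{H}]-e^{-\alpha L}\operatorname{tr}M-n\log2 .
\label{eq:finite}
\end{align}
Here (a) holds because $\cS$ takes at most $2^n$ values, and (b) is the variational lower bound on mutual information. For (c), note that $Y_k/X_k=H_k+Z_k/X_k$. The variables $Z_k/X_k$ are IID, circularly-symmetric, independent of the fading, and of variance at most $e^{-\alpha L}$. Circular symmetry and Jensen's formula give $\E\log|h+Z_k/X_k|\geq\log|h|$.

We next choose $M$. Let $U\subseteq\T$ be an open set that carries the singular part of $\nu$. Its Lebesgue measure can be made arbitrarily small. Put $m=1$ on $U$, and
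\[
m=\exp\big(\min\{\log^+(1/F'),\alpha L\}\big)\quad\text{off }U .
\]
Let $M$ be the Toeplitz matrix with entries $\int m(\lambda)e^{\ii2\pi(j-k)\lambda}\dd\lambda$. Since $1\leq m\leq e^{\alpha L}$, we have $M\geq I$ and $e^{-\alpha L}\operatorname{tr}M\leq n$. Moreover, $\E[\mathbf{H}^\dagger M\mathbf{H}]/n$ is the $\nu$-integral of the $n$th Fej\'er mean of $m$. These means are bounded, and they converge to $m$ almost everywhere and at every point of $U$. As $mF'\leq1+F'$,
\begin{equation}
\label{eq:energy}
\lim_{n\to\infty}\frac1n\E[\mathbf{H}^\dagger M\mathbf{H}]\leq1+\nu(\T).
\end{equation}

It remains to bound the determinant, which we do in two ways. First, let $f$ run through an orthonormal eigenbasis of $M_\cS$. Then $\sum_f|\hat f|^2=\#\cS$, so by Jensen's inequality
\begin{equation}
\label{eq:jensen}
\log\det M_\cS=\sum_f\log\int m|\hat f|^2\geq\#\cS\int\log m
\geq\#\cS\,\big(J(\alpha L)-L\mu(U)\big).
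\end{equation}

Second, for $0\leq y\leq\alpha L$, let $c_n(y)$ count the eigenvalues above $\gamma$ of the $n\times n$ section of $A=D_{S_\Gamma}P_{N_y\setminus U}D_{S_\Gamma}$. Since $m\geq e^y$ on $N_y\setminus U$, the matrix $M_\cS$ has at least $c_n(y)$ eigenvalues above $\gamma e^y$. All its eigenvalues are at least one, so
\begin{equation}
\label{eq:layers}
\log\det M_\cS=\int_0^\infty\#\{\text{eigenvalues above }e^u\}\dd u
\geq\int_0^{\alpha L}c_n(y)\dd y-n\log\frac1\gamma .
\end{equation}
Because $\sum_k\E|A_{0,k}|^2<\infty$, the entries of $A$ that connect $[1,n]$ to its complement have an expected sum of squares of $o(n)$. Hence the expected normalized trace of the $j$th power of the section tends to $\tau(A^j)$ for every $j$. By weak convergence,
\[
\varliminf_{n\to\infty}\frac1n\E[c_n(y)]\geq r_\gamma(S_\Gamma,N_y\setminus U).
\]

Insert \eqref{eq:energy} and either \eqref{eq:jensen} or \eqref{eq:layers} into \eqref{eq:finite}. At fixed $L$, let $n\to\infty$ and then $\mu(U)\to0$. Fatou's lemma and the lower semicontinuity of $r_\gamma$ give \eqref{eq:LB}.
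\end{IEEEproof}

\section{Asymptotic Analysis}
\label{sec:asym}

The function $J$ is concave with $J(0)=0$, so $J(\alpha L)\geq\alpha J(L)$. Taking the first term of the maximum in \eqref{eq:LB}, and letting $\Gamma\downarrow0$ and $\alpha\uparrow1$, we obtain
\[
C\geq(s-o(1))\big(\log L+J(L)\big).
\]
For Gaussian fading this is the lower half of \eqref{eq:gauss}. For general fading, together with \eqref{eq:gauss}, it proves Theorem~\ref{thm:sharp}(b).

By \eqref{eq:gauss} we also have $\CG-p\log L\sim s\log L+J(L)$. Theorem~\ref{thm:main} is thus equivalent to
\begin{equation}
\label{eq:goal}
C\geq(1-o(1))\min\{sL,\ s\log L+J(L)\}.
\end{equation}
We treat the cases $\PiG=0$ and $\PiG>0$ separately.

\subsection{Vanishing Gaussian Pre-Log}

Here $\mu(N_y)\to0$. The idea is that, seen through a small set of harmonics, deleting the times outside $S_\Gamma$ acts almost like multiplication by the constant $s_\Gamma$. Almost no dimensions are then lost.

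Let $D=D_{S_\Gamma}$ and $P=P_N$, with $s_\Gamma>0$. Then
\begin{equation}
\label{eq:variance}
\tau\big((PDP-s_\Gamma P)^2\big)=\sum_k|P_{0,k}|^2\big(\Pr[0\in S_\Gamma,\,k\in S_\Gamma]-s_\Gamma^2\big).
\end{equation}
Since $S_\Gamma\subseteq S$, condition \eqref{eq:condition} shows that the last factor has limit superior at most $s^2-s_\Gamma^2$ as $|k|\to\infty$. The weights $|P_{0,k}|^2$ sum to $\mu(N)$, and each is at most $\mu(N)^2$. Any fixed finite set of indices thus contributes $O(\mu(N)^2)$. Hence \eqref{eq:variance} is at most $(s^2-s_\Gamma^2+o(1))\mu(N)$ as $\mu(N)\to0$, uniformly over the sets $N$.

The spectral distribution of $PDP$ on the range of $P$ has total mass $\mu(N)$. With $\gamma=s_\Gamma/2$, Chebyshev's inequality gives
\[
r_\gamma(S_\Gamma,N)\geq\bigg(1-\frac{4(s^2-s_\Gamma^2)}{s_\Gamma^2}-o(1)\bigg)\mu(N).
\]
Given $\epsilon>0$, we can therefore fix $\Gamma$ such that $s_\Gamma\geq(1-\epsilon)s$ and $r_\gamma(S_\Gamma,N_y)\geq(1-\epsilon)\mu(N_y)$ for all large $y$. Then \eqref{eq:LB} yields
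\[
C\geq(1-\epsilon)\big(s\log L+\alpha J(L)\big)-O(1).
\]
Letting $\epsilon\downarrow0$ and $\alpha\uparrow1$ proves \eqref{eq:goal} when $\PiG=0$.

\subsection{Positive Gaussian Pre-Log}

Use $N_y\supseteq N_\infty$ in \eqref{eq:LB}, divide by $L$, and let $L\to\infty$, $\Gamma\downarrow0$, $\gamma\downarrow0$, and $\alpha\uparrow1$, in this order. The result is
\begin{equation}
\label{eq:prelog}
\varliminf_{L\to\infty}C/L\geq r_0(S,N_\infty).
\end{equation}
Evaluating $r_0$ is a question of universal sampling; see \cite{OU08}, \cite{MM10}, \cite{BFLT26} for particular deterministic sampling sets. We need the answer only as a tool, and include a full proof. Lemma~\ref{lem:fabry} is a quantitative form of Fabry's gap theorem. The passage from prediction to periodicity in Lemma~\ref{lem:periodic} follows the method of Szeg\H{o} and Helson, as developed for finitely valued processes by Borichev, Sodin, and Weiss \cite{BSW18}.

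Let $\cV(R,N)$ be the intersection of the ranges of $D_R$ and $P_N$. The projection onto it is the strong limit $P_{R,N}=\lim_j(D_RP_ND_R)^j$. Put $\delta(R,N)=\tau(P_{R,N})$. Since $P_{R,N}\leq D_RP_ND_R$,
\begin{equation}
\label{eq:product}
\delta(R,N)\leq|R|\,\mu(N).
\end{equation}
The kernel of $D_RP_ND_R$ in the range of $D_R$ is $\cV(R,N^c)$. The kernel of $P_ND_RP_N$ in the range of $P_N$ is $\cV(R^c,N)$. Therefore
\begin{equation}
\label{eq:dual}
r_0(R,N)=|R|-\delta(R,N^c)=\mu(N)-\delta(R^c,N).
\end{equation}
In particular, enlarging $N$ increases $r_0$ by at most the added measure. Finally, let
\[
R[N]\triangleq\{k:(P_{R,N})_{k,k}>0\}.
\]
This stationary subset of $R$ is the union of the supports of the members of $\cV(R,N)$, so $\cV(R[N],N)=\cV(R,N)$.

\begin{lemma}
\label{lem:fabry}
For every $t\in(0,1/2)$ there are $\epsilon,c>0$ with the following property. Suppose that $\sum_k|u_k|\leq1$, that $\hat u=0$ on $[-t,t]$, and that at most $\epsilon n$ of $u_1,\ldots,u_n$ are nonzero. Then $|u_0|\leq e^{1-cn}$.
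\end{lemma}

\begin{IEEEproof}
By Runge's theorem, $1/z$ can be approximated by polynomials on a proper arc of the unit circle. So there is a polynomial in $e^{\ii2\pi\lambda}$, of some degree $b$, with constant term one and modulus at most $1/e$ off $(-t/2,t/2)$. Let $\psi$ be its $\lfloor n/b\rfloor$th power. Put $c=1/(2b)$, and choose $\epsilon\leq t$ with $\epsilon\log(e/\epsilon)\leq c$.

For each of the $h\leq\epsilon n$ indices $j\in[1,n]$ with $u_j\neq0$, replace $\psi(\lambda)$ by
\[
\psi(\lambda)-e^{-\ii\pi j/n}\,\psi\big(\lambda+1/(2n)\big).
\]
This multiplies the $k$th coefficient by $1-e^{\ii\pi(k-j)/n}$. It thus removes the $j$th coefficient, and multiplies the modulus of the constant term by $2\sin(\pi j/(2n))\geq2j/n$. The shifts total at most $t/2$. The final polynomial therefore satisfies $|\psi|\leq2^he^{1-n/b}$ off $[-t,t]$, and its constant term has modulus at least $2^hh!/n^h$.

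The integral $\int\hat u\psi$ equals $u_0$ times this constant term, and $|\hat u|\leq1$. Hence
\[
|u_0|\leq\frac{n^h}{h!}\,e^{1-n/b}\leq(e/\epsilon)^{\epsilon n}e^{1-n/b}\leq e^{1-cn},
\]
where the second step uses $(\epsilon n)^h/h!\leq e^{\epsilon n}$.
\end{IEEEproof}

By shifting and reflecting $u$, the lemma applies at any time and to a window on either side of it.

\begin{lemma}
\label{lem:periodic}
Let $T$ be ergodic, let $S$ be any stationary random set, and let $B,N\subseteq\T$ be disjoint and closed. Put $R=S[B]$ and $Q=R^c[N]$. Then there is an integer $q\geq1$ such that $Q+q=Q$ almost surely.
\end{lemma}

\begin{IEEEproof}
Take $t\in(0,1/2)$ below the distance between $B$ and $N$, and take $\epsilon,c$ from Lemma~\ref{lem:fabry}. Let $a_k$ and $b_k$ be the diagonal entries of $P_{R,B}$ and $P_{R^c,N}$. They are positive exactly on $R$ and on $Q$, respectively.

Consider two outcomes $\omega,\omega'$, and put $E=R(\omega)\cap Q(\omega')$. Let $f$ and $g$ be the $k$th columns of $P_{R,B}(\omega)$ and $P_{R^c,N}(\omega')$. The product $u_j=f_jg_j^*$ is supported on $E$ and has $\sum_j|u_j|\leq1$. Its transform $\int\hat f(\xi+\lambda)\hat g(\xi)^*\dd\xi$ vanishes for $|\lambda|\leq t$. So Lemma~\ref{lem:fabry} gives
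\begin{equation}
\label{eq:predict}
a_k(\omega)\,b_k(\omega')\leq e^{1-cn}
\end{equation}
whenever $E$ contains at most $\epsilon n$ of the $n$ times preceding $k$, or of the $n$ times following $k$.

Choose $\eta>0$ so small that
\[
\Delta=\{k:0<a_k<\eta\text{ or }0<b_k<\eta\}
\]
has density below $\epsilon/4$. By the ergodic theorem, there are an $n_0$ with $e^{1-cn_0}<\eta^2$ and an event $\mathcal{A}$ of positive probability on which $\#(\Delta\cap[0,n))\leq\epsilon n/4$ for all $n\geq n_0$. Shrinking $\mathcal{A}$, we may assume that $R\cap[0,n_0)$ is constant on it.

Let $\omega,\omega'\in\mathcal{A}$. We claim that
\begin{equation}
\label{eq:induction}
E\cap[0,n)\subseteq\Delta(\omega)\cup\Delta(\omega'),\qquad n\geq n_0 .
\end{equation}
For $n=n_0$ the left side is empty, because $R(\omega')$ and $Q(\omega')$ are disjoint. If \eqref{eq:induction} holds for $n$, then $\#(E\cap[0,n))\leq\epsilon n/2$, and \eqref{eq:predict} gives $a_n(\omega)b_n(\omega')<\eta^2$. If $n\in E$, both factors are positive, so one of them lies in $(0,\eta)$. This proves the claim for $n+1$.

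By \eqref{eq:induction}, for each fixed $k$ the bound \eqref{eq:predict} applies to the $n$ following times for all large $n$. Hence $E$ is empty. Every member of $\cV(R^c,N)(\omega')$ is thus supported off $R(\omega)$, which gives $Q(\omega')\subseteq Q(\omega)$. By symmetry, $Q$ is constant on $\mathcal{A}$.

By Poincar\'e recurrence, $\mathcal{A}\cap T^{-q}\mathcal{A}$ has positive probability for some $q\geq1$. On this event $Q-q=Q$. The event $\{Q-q=Q\}$ is invariant, so it has probability one.
\end{IEEEproof}

In the setting of Lemma~\ref{lem:periodic},
\begin{align}
r_0(S,B^c)
&\stackrel{\text{(a)}}{=}|S\setminus R|+r_0(R,B^c)\nonumber\\
&\stackrel{\text{(b)}}{\geq}|S\cap Q|+r_0(R,N)\nonumber\\
&\stackrel{\text{(c)}}{\geq}|S\cap Q|+(1-|Q|)\,\mu(N).
\label{eq:key}
\end{align}
Here (a) uses \eqref{eq:dual} and $\cV(S,B)=\cV(R,B)$; (b) uses $Q\subseteq R^c$ and $N\subseteq B^c$; and (c) uses \eqref{eq:dual}, $\cV(R^c,N)=\cV(Q,N)$, and \eqref{eq:product}.

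Call $S$ \emph{equidistributed} if, for every $q\geq1$, the averages $\frac1n\sum_{j=1}^n\ind\{jq\in S\}$ converge to $|S|$ in mean square. This follows from \eqref{eq:condition}. It also holds for every stationary set when $T$ is totally ergodic. Since $Q$ has period $q$, we have $|S\cap Q|=\Pr[0\in Q,\,jq\in S]$ for all $j$. For equidistributed $S$, averaging over $j$ gives $|S\cap Q|=|S||Q|$, so \eqref{eq:key} is at least $\min\{|S|,\mu(N)\}$.

Given a measurable $N_*\subseteq\T$, let the closed sets $N\subseteq N_*$ and $B\subseteq N_*^c$ exhaust these two sets in measure. By \eqref{eq:dual} and the remark after it,
\begin{equation}
\label{eq:generic}
r_0(S,N_*)=\min\{|S|,\mu(N_*)\}\qquad\text{for equidistributed }S.
\end{equation}
Together with \eqref{eq:prelog}, this gives $\varliminf C/L\geq\min\{s,\PiG\}$. That is \eqref{eq:goal} for $\PiG>0$, and Theorem~\ref{thm:main} is proved.

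\subsection{Spectra with Gaps}

We now prove Theorem~\ref{thm:gaps}. Almost surely $\sum_k|H_k|^2/(1+k^2)<\infty$, so $\hat H$ is a distribution on $\T$. For smooth $\chi$ we have $\E|\langle\hat H,\chi\rangle|^2=\int|\chi|^2\dd\nu$. The event that $\hat H$ vanishes on a given open arc is invariant. It therefore has probability one if the arc misses $\Sigma$, and probability zero otherwise. Using arcs with rational ends, we see that $\hat H$ has support $\Sigma$ almost surely (cf.\ \cite[Cor.~2]{BSW18}).

Let $B=\Sigma+[-t,t]$, and let $N$ be closed and disjoint from $B$. Then $N\subseteq N_\infty$, and for small $t$ we can make $\mu(N)$ arbitrarily close to $\PiG$. Take a sequence $\chi$ with $\chi_0=1$ whose transform is smooth and supported in $[-t,t]$. For each $j$, the sequence $k\mapsto H_k\chi_{k-j}$ lies in $\cV(S,B)$ and equals $H_j$ at time $j$. Hence $S[B]=S$.

By Lemma~\ref{lem:periodic}, $Q=S^c[N]$ has some period $q$, and the fading vanishes on $Q$. It suffices to show that $Q$ is empty. For then \eqref{eq:dual} gives $r_0(S,N_\infty)\geq r_0(S,N)=\mu(N)$, and \eqref{eq:prelog} completes the proof. Under (i), $Q$ is empty by assumption.

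Assume (ii), and suppose that some $g\neq0$ lies in $\cV(Q,N)$. For almost every $\lambda_0$, the periodic sequence
\[
w_k\triangleq\sum_{j=0}^{q-1}c_je^{\ii2\pi jk/q},\qquad c_j\triangleq\hat g(\lambda_0+j/q),
\]
vanishes off $Q$. Indeed, $w_k/q$ is the transform at $\lambda_0$ of the restriction of $g$ to $k+q\Z$. Choose such a $\lambda_0$ for which some $c_j$ is nonzero, and for which $c_j\neq0$ implies $\lambda_0+j/q\in N$. Since $H_kw_k^*=0$ for all $k$,
\begin{equation}
\label{eq:relation}
\sum_jc_j^*\,\hat H(\lambda+j/q)=0
\end{equation}
as a distribution in $\lambda$.

Let $\lambda_1$ be the smallest real number above $\lambda_0$ such that $\lambda_1+j/q\in\Sigma$ for some $j$ with $c_j\neq0$. For each such $j$, the point $\lambda_1+j/q$ is the upper end of a gap. By (ii) there is only one such $j$, so all other terms of \eqref{eq:relation} vanish near $\lambda_1$. Then $\hat H$ vanishes near a point of $\Sigma$, which is a contradiction. This proves Theorem~\ref{thm:gaps}.

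\section{A Capacity Upper Bound and Two Examples}
\label{sec:ub}

\subsection{The Bound}

The following is a conditional version of the upper bound of \cite{L05}.

\begin{lemma}
\label{lem:upper}
Suppose that, given $S$, the fading is circularly-symmetric Gaussian about its mean, with uniformly bounded means and variances. Let $K_n$ be the conditional covariance matrix of the $H_k$ with $k\in S\cap[1,n]$. Then every admissible input satisfies
\begin{equation}
\label{eq:UB}
\frac1nI(X_1^n;Y_1^n)\leq s\log L-\frac1n\E\log\det(K_n+e^{-L}I)+O(1),
\end{equation}
uniformly in $n$ and $L$.
\end{lemma}

\begin{IEEEproof}
The input is independent of $S$, so $I(X_1^n;Y_1^n)\leq h(Y_1^n|S)-h(Y_1^n|X_1^n,S)$. Fix a realization of $S$, and put $\beta_k=1+|X_k|^2\leq2e^L$.

For $k\notin S$, the entropy of $Y_k$ is $\log(\pi e)$. For $k\in S$, condition on $\lceil\log\beta_k\rceil$, which takes at most $L+3$ values. The Gaussian maximum-entropy bound then shows that the entropy of $Y_k$ is at most $\log L+\E\log\beta_k+O(1)$.

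Let $\Lambda$ be the diagonal matrix of the $\beta_k$ with $k\in S\cap[1,n]$. Given the input, the entropy of $Y_1^n$ is $n\log(\pi e)$ plus the logarithm of
\[
\det\big(I+K_n^{1/2}(\Lambda-I)K_n^{1/2}\big)
\geq\frac{\det\Lambda\,\det(K_n+\Lambda^{-1})}{\det(I+K_n)}
\geq e^{-O(n)}\det\Lambda\,\det(K_n+e^{-L}I).
\]
The first step uses $\det(I+A+A')\leq\det(I+A)\det(I+A')$ for $A,A'\geq0$. The second uses Hadamard's inequality and $\beta_k\leq2e^L$. On subtracting the entropies, the terms $\E\log\beta_k$ cancel. Averaging over $S$ gives \eqref{eq:UB}.
\end{IEEEproof}

For Gaussian fading $S=\Z$, and the argument of \eqref{eq:jensen} gives
\[
\frac1n\log\det(K_n+e^{-L}I)\geq\int\log(F'+e^{-L})\geq-J(L).
\]
This is the upper half of \eqref{eq:gauss}.

\subsection{Gaussian Fading Conditioned to Vanish}

Both examples arise by conditioning a Gaussian process to vanish outside a random set. The resulting covariance is a shorted operator in the sense of \cite{AT75}.

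Let $S$ be a stationary set of density $s$ on a totally ergodic system, and write $D=D_S$. Let $\phi:\T\to[0,1]$ be measurable with $\mu\{\phi=0\}<s$, and let $J_\phi$ be defined like $J$, with $\phi$ in place of $F'$. For $\epsilon\in(0,1)$, let $M_\epsilon$ multiply transforms by $1/\max\{\phi,\epsilon\}$. Let $K^{(\epsilon)}$ be the inverse of $DM_\epsilon D$ on the range of $D$, extended by zero. Equivalently,
\begin{equation}
\label{eq:short}
f^\dagger K^{(\epsilon)}f=\sup_{w=Dw}\big(2\operatorname{Re}f^\dagger w-w^\dagger M_\epsilon w\big).
\end{equation}
As $\epsilon\downarrow0$, these operators decrease to a strong limit $K$. Dropping the constraint in \eqref{eq:short} shows that
\begin{equation}
\label{eq:dominated}
f^\dagger Kf\leq\int\phi\,|\hat f|^2 .
\end{equation}

We claim that $K_{k,k}>0$ exactly on $S$. Choose $\eta>0$ such that $B=\{\phi>\eta\}$ has $\mu(B^c)<s$. Both $S$ and $S[B]$ are equidistributed, so \eqref{eq:dual} and \eqref{eq:generic} give
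\[
\big(|S[B]|-\mu(B^c)\big)^+=\delta(S[B],B)=\delta(S,B)=s-\mu(B^c)>0 .
\]
Hence $S[B]=S$ almost surely. For each $k\in S$ there is thus a unit vector $w\in\cV(S,B)$ with $w_k\neq0$. Using its multiples in \eqref{eq:short} gives $K_{k,k}\geq\eta|w_k|^2$, which proves the claim.

Let $\{\Xi_k\}$ be IID standard circularly-symmetric Gaussian and independent of $S$, and define
\begin{equation}
\label{eq:example}
H_k=\tau(K)^{-1/2}\sum_j(K^{1/2})_{k,j}\,\Xi_j .
\end{equation}
This fading is stationary and totally ergodic, has zero mean and unit variance, and is nonzero exactly on $S$. By \eqref{eq:dominated}, it has a spectral density of at most $\phi/\tau(K)$. Its function $J$ therefore satisfies
\begin{equation}
\label{eq:Jlower}
J(L)\geq J_\phi(L)-O(1).
\end{equation}

Given $S$, the fading is Gaussian with covariance $K/\tau(K)\geq K$. Jensen's inequality, applied in an eigenbasis of the section of $K$, yields
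\[
\frac1n\E\log\det(K_n+e^{-L}I)\geq\tau\big(D\log(K+e^{-L}I)\big)
=\lim_{\epsilon\downarrow0}\tau\big(D\log(K^{(\epsilon)}+e^{-L}I)\big).
\]
For $a\geq1$ we have $\log(1/a+e^{-L})\geq-\int_0^L\ind\{a>e^y\}\dd y$. Lemma~\ref{lem:upper} thus gives
\begin{equation}
\label{eq:exUB}
C\leq s\log L+\sup_\epsilon\int_0^L\rho(DM_\epsilon D,e^y)\dd y+O(1).
\end{equation}

\subsection{Independent Zeros}

To prove Theorem~\ref{thm:sharp}(a), take $\phi=\min\{F_0',1\}$. By \eqref{eq:gauss}, the Gaussian capacity of $F_0$ is equivalent to $\log L+J_\phi(L)$. Let $S$ contain each time independently with probability $s$. Then \eqref{eq:example} is a stationary function of an IID process, so it is mixing.

By \eqref{eq:flip} and \eqref{eq:mono},
\[
\rho(DM_\epsilon D,e^y)=\rho(M_\epsilon^{1/2}DM_\epsilon^{1/2},e^y)\leq\rho(M_\epsilon,e^y)\leq\mu\{\phi\leq e^{-y}\}.
\]
Combining \eqref{eq:goal} with \eqref{eq:exUB}, we get
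\[
(1-o(1))\min\{sL,\ s\log L+J(L)\}\leq C\leq s\log L+J_\phi(L)+O(1).
\]
Since $J_\phi(L)/L$ has a limit below $s$, the minimum equals its second term for large $L$. In view of \eqref{eq:Jlower},
\[
C\sim s\log L+J(L)\sim s\log L+J_\phi(L).
\]
By \eqref{eq:gauss}, this proves both assertions of Theorem~\ref{thm:sharp}(a).

\subsection{Quasi-Periodic Zeros}

To prove Theorem~\ref{thm:sharp}(c), fix an irrational $\theta$, let $\Theta$ be uniform on $\T$, and put
\[
S=\{k:\Theta+k\theta\in[0,s)\bmod1\}.
\]
This system is totally ergodic. However, $S$ is nearly $q$-periodic whenever $q\theta$ is close to an integer. We use a different near-period at each of a sequence of SNRs.

Put $w_j=1/j!$ and $L_j=(j!)^j$, so that
\[
\sum_{i>j}w_i\leq w_j/j,\qquad L_{j-1}+\log L_j=o(w_jL_j).
\]
For $j\geq2$ and an integer $q\geq1$, the set $E_j=\{\lambda:q\lambda\in[0,w_j]\bmod1\}$ has measure $w_j$. The entries $P_{0,k}$ of $P=P_{E_j}$ vanish unless $q$ divides $k$, and $P_{0,qk}$ does not depend on $q$. The commutator $W=DP-PD$ satisfies
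\[
\tau(W^\dagger W)=\sum_k|P_{0,qk}|^2\,\Pr\big[\ind\{0\in S\}\neq\ind\{qk\in S\}\big].
\]
By dominated convergence, this tends to zero as $q\theta\to0$ in $\T$. Then $\tau((DPD)^i)\to\tau(DP)=sw_j$ for every $i\geq1$. The spectral distribution of $DPD$ therefore tends to the law on $\{0,1\}$ with mass $sw_j$ at one. So we can fix $q=q_j$ such that
\[
\rho(DP_{E_j}D,e^{-L_j})\leq(s+1/j)\,w_j .
\]

Take $\phi=\inf_{j\geq2}\exp(-L_j\ind_{E_j})$ in the construction \eqref{eq:example}. By the Borel--Cantelli lemma, $\phi>0$ almost everywhere. With $E_{>j}=\bigcup_{i>j}E_i$,
\[
M_\epsilon\leq e^{L_{j-1}}I+e^{L_j}P_{E_j}+\epsilon^{-1}P_{E_{>j}} .
\]
Multiply by $D$ on both sides, and apply \eqref{eq:mono} and \eqref{eq:weyl} with the thresholds $e^{L_{j-1}}$, $1$, and $0$. This gives
\[
\rho(DM_\epsilon D,e^y)\leq(s+2/j)\,w_j,\qquad y\geq L_{j-1}+1 .
\]
For smaller $y$ we use $\rho\leq1$. At $L=L_j$, the bound \eqref{eq:exUB} thus becomes $C\leq(s+o(1))w_jL_j$.

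On the other hand, $J_\phi(L_j)\geq w_jL_j$. By \eqref{eq:Jlower} and \eqref{eq:gauss}, $\CG\geq(1-o(1))w_jL_j$. Together with Theorem~\ref{thm:sharp}(b), these two bounds force
\[
C/\CG\to s,\qquad\CG\sim w_jL_j
\]
along the sequence $L_j$. In particular, $\CG/\log L_j\to\infty$. Also $\CG/L_j\to0$, so $\PiG=0$. This completes the proof of Theorem~\ref{thm:sharp}.

\section{Summary and Conclusion}
\label{sec:summary}

When the zeros of the fading are asymptotically uncorrelated, a mass $p$ at zero can bring the high-SNR capacity below the Gaussian one, to first order, in only two ways. It caps the capacity at $(1-p)\log\SNR$, and it can cost $p\log\log\SNR$. Arbitrary zeros can cost the fraction $p$ of the capacity, and no more. When the Gaussian pre-log is positive and comes from gaps, any loss requires both a periodic set of zeros and a rational relation between band edges. When it is zero, quasi-periodic zeros can already cause the full loss along a sequence of SNRs.

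Two questions remain open. The examples of Theorem~\ref{thm:sharp}(a) reproduce a prescribed growth rate of $\CG$, and we have not shown that they can reproduce a prescribed spectrum exactly. We also do not know the weakest condition on the zeros under which \eqref{eq:main} holds for all spectra.

\end{document}
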